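# Generalized Optimistic Q-Learning with a Short Proof of Efficiency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimism makes model-free reinforcement learning sample efficient. Neustroev and de Weerdt established this for a whole family of Q-learning algorithms, bounding the regret by three terms that account for initialization, bonuses, and estimation error. We give a short, self-contained proof of their theorem. It rests on the observation that the noise in the regret is a weighted average of the same kind as the noise in the Q-values, so the bonuses already cover it. One concentration argument then handles all of the randomness, and the rest is a telescoping sum. The proof also gives more: the estimation error term disappears, the failure probability is halved, and the constants are explicit.

**KEYWORDS**

Reinforcement learning; Q-learning; optimism; regret analysis

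## 1 INTRODUCTION

A reinforcement learning (RL) agent loses reward while it explores an unknown environment. This loss is called *regret*, and an algorithm is efficient if its regret grows sub-linearly with the number of interactions. Jin et al. [3] showed that Q-learning [10] becomes efficient when it is given optimistic bonuses and a suitable learning rate. Variants for infinite horizons [9, 11] and for pessimistic initialization [7] followed.

Neustroev and de Weerdt [6] introduced *generalized optimistic Q-learning*, in which the learning rate, the initial values, and the bonuses are all parameters. Their main result [6, Theorem 3.2] bounds its regret by $\mathrm O(\mu(X+B+E))$ with probability at least $1-2\delta$. Here $\mu$ is a scale factor, $X$ is the number of state-action pairs, $B$ measures the bonuses, and $E$ measures the estimation error.

Their proof adapts that of Jin et al., which is the simplest earlier argument we know and remains the template for later work [8, 12]. That argument first bounds the noise in the Q-values. It then derives a recursion linking the learned values, the optimal values, and the values of the agent's policies. The recursion creates further noise, which is estimated separately and becomes the term $E$.

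Our contribution is a proof that needs neither this three-way recursion nor the separate estimate. A Q-value averages its samples with weights set by the learning rate, whereas the regret averages the episodes uniformly. Uniform weights have the smallest sum of squares, so a bonus that covers the first average also covers the second. After this step only the suboptimality gaps of the chosen actions remain, and their bound telescopes. We obtain $\mathrm O(\mu(X+B))$ with probability at least $1-\delta$.

Several ingredients are borrowed. The weighted-average form of the Q-values, the induction for optimism, and the exchange of sums over visits are due to Jin et al. [3]. Writing regret as a sum of gaps is standard [4, 5, 13]. Cancelling overestimates in a sum of gaps is an idea of Wei et al. [11, Lemma 3], who used it for infinite-horizon problems.

We first recall the model, the algorithm, and its conditions. We then state the bound and prove it from two lemmas, without relying on any result of [6] or [3]. Finally, we compare the proof with the earlier ones.

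## 2 BACKGROUND

This section fixes the setting. The notation mostly follows [6].

### 2.1 Non-Stationary Markov Decision Processes

An agent plays $K$ episodes of $H$ steps, and $T\triangleq HK$. At step $h$ of episode $k$ it sees a state $s_h^k$ and picks an admissible action, forming a state-action pair $x_h^k$. It receives the reward $r_h(x_h^k)$ and moves to $s_{h+1}^k\sim p_h(\cdot\mid x_h^k)$. There are $X<\infty$ pairs, the discount factor is $\gamma\in[0,1]$, and the initial states may depend arbitrarily on the past.

Let $[\mathcal P_hf](x)\triangleq\sum_{s'}p_h(s'\mid x)f(s')$. The values of a policy $\pi$ and the optimal values vanish at step $H+1$ and satisfy

$$
\begin{aligned}
V_h^\pi(s)&=Q_h^\pi(s,\pi_h(s)), & Q_h^\pi&=r_h+\gamma\mathcal P_hV_{h+1}^\pi,\\
V_h^\star(s)&=\max\nolimits_aQ_h^\star(s,a), & Q_h^\star&=r_h+\gamma\mathcal P_hV_{h+1}^\star.
\end{aligned}\tag{1}
$$

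If episode $k$ follows the policy $\pi^k$, the *total regret* is

$$R\triangleq\sum_{k=1}^K\big[V_1^\star-V_1^{\pi^k}\big](s_1^k).$$

All values $V_h^\pi(s)$ lie in a given interval $[V_h^-,V_h^+]$ of length $V_h^\triangle$, with $V_{H+1}^\pm=0$. So does $Q_h^\star(s,a)$, which is the value of playing $a$ and acting optimally afterwards.

The randomness of the transitions is measured by a constant $c\in[0,1]$ such that, for functions $f$ of the state,

$$\big|f(s')-[\mathcal P_hf](x)\big|\le c\,(\max f-\min f)\quad\text{whenever }p_h(s'\mid x)>0.\tag{2}$$

One can always take $c=1$, and $c=0$ works for deterministic transitions. Our results hold for every valid $c$.

### 2.2 Learning Rates

Q-learning blends new data into old estimates using a *learning rate* $\alpha_t\in(0,1]$. If $\alpha_1=1$, the recurrence $d_t=(1-\alpha_t)d_{t-1}+\alpha_tu_t$ has the solution

$$d_t=\sum_{i=1}^t\alpha_t^iu_i\quad(t\ge1),\qquad\text{where}\quad\alpha_t^i\triangleq\alpha_i\prod_{j=i+1}^t(1-\alpha_j)\ge0.\tag{3}$$

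Taking $d_t=u_t=1$ for all $t$ shows that $\sum_{i=1}^t\alpha_t^i=1$.

## 3 OPTIMISM IN Q-LEARNING

This section recalls the algorithm and the conditions of [6], and then states our result.

### 3.1 Generalized Optimistic Q-Learning

The algorithm stores a table $Q_h(x)$, initialized to $Q_h^0$. It uses two non-negative sequences: a *bonus for optimism* $\upsilon_h(t)$ and a *cumulative confidence bonus* $\beta_h(t)$, with $\beta_h(0)=0$. Their sum is the *total bonus* $\vartheta_h(t)\triangleq\beta_h(t)+\upsilon_h(t)$. With $\#_h(x)$ counting the visits to $x$ at step $h$ so far, the augmented values are

$$\bar Q_h(x)\triangleq Q_h(x)+\upsilon_h(\#_h(x)),\qquad\bar V_h(s)\triangleq\min\big\{V_h^+,\max\nolimits_a\bar Q_h(s,a)\big\},\qquad\bar V_{H+1}\triangleq0.$$

The agent always picks an action that maximizes $\bar Q_h$. When its $t$-th visit to $x$ at step $h$ leads to $s'$, it updates

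$$Q_h(x)\leftarrow(1-\alpha_t)Q_h(x)+\alpha_t\big(r_h(x)+b_h(t)+\gamma\bar V_{h+1}(s')\big),\tag{4}$$

where $b_h(t)$ is defined by

$$\alpha_tb_h(t)=\beta_h(t)-(1-\alpha_t)\beta_h(t-1).\tag{5}$$

We write $\bar Q_h^k$ and $\bar V_h^k$ for the values at the start of episode $k$, and $\pi^k$ for their greedy policy, with ties resolved at that time. The table of step $h$ changes only at step $h$. Hence episode $k$ follows $\pi^k$, and its update (4) uses $\bar V_{h+1}^k$.

*3.1.1 Conditions on the learning rate.* The first four conditions describe how the weights (3) treat the initial value, damp noise, and pass errors between steps.

**Condition 1.** $\alpha_1=1$.

**Condition 2.** $\sum_{i=1}^t(\alpha_t^i)^2\le\zeta^2(t)$ *for a function* $0\le\zeta(t)\le1$.

**Condition 3.** $\sum_{t=i}^K\alpha_t^i\le\eta$ *for all* $i\ge1$, *where* $\eta=\eta(H,K)\ge1$.

**Condition 4.** $\sum_{h=1}^H(\gamma\eta)^{h-1}V_h^\uparrow=\mathrm O(\mu)$, *where* $V_h^\uparrow\triangleq\max\{V_h^+,V_h^\triangle\}$.

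*3.1.2 Conditions on the bonuses.* The other three make the agent optimistic at first and less so with experience.

**Condition 5.** $Q_h^0\in[V_h^-,V_h^+]$ *and* $Q_h^0+\upsilon_h(0)\ge V_h^+$.

**Condition 6.** $\vartheta_h(t)\ge\vartheta_h(t+1)\ge0$ *for all* $t\ge1$.

**Condition 7.** $\sum_{1\le n\le t}\vartheta_h(n)=\mathrm O(V_h^\uparrow\theta(t))$ *for a function* $\theta\ge0$.

### 3.2 The Total Regret Bound

The failure probability depends on how the confidence bonus compares with the noise level $\sigma_h(t)\triangleq\gamma cV_{h+1}^\triangle\zeta(t)$. Let

$$\delta\triangleq KX\max_{1\le t\le K}\sum_{h=1}^H\delta_h(t),\qquad\delta_h(t)\triangleq2\exp\Big(-\frac{\beta_h^2(t)}{2\sigma_h^2(t)}\Big),\tag{6}$$

with $\delta_h(t)\triangleq0$ if $\sigma_h(t)=0$. This is equation (16) of [6]. The count $t$ is left free there, and we take the worst case because the confidence bounds are required at every count.

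**Theorem 3.1.** *Let Conditions 1–3, 5, and 6 hold, and let* $\Theta_h\triangleq\sum_{t=1}^{\lceil K/X\rceil}\vartheta_h(t)$. *With probability at least* $1-\delta$,

$$R\le X\sum_{h=1}^H(\gamma\eta)^{h-1}\big(V_h^\triangle+3\Theta_h\big).\tag{7}$$

The theorem of Neustroev and de Weerdt follows by substitution. Its terms are $B\triangleq X\theta(K/X)$ and $E\triangleq c\sqrt{K\ln(TX/\delta)}$, with $E=0$ if $c=0$.

**Corollary 3.2** (strengthening of Theorem 3.2 and Corollary 3.3 of [6])**.** *Under Conditions 1–7,* $R=\mathrm O(\mu(X+B))$ *with probability at least* $1-\delta$. *In particular,* $R=\mathrm O(\mu(X+B+E))$ *with probability at least* $1-2\delta$. *For deterministic transitions the bound holds with probability one.*

*Proof.* If $K<X$, then $R\le XV_1^\triangle=\mathrm O(\mu X)$. Otherwise $\lceil K/X\rceil\le2\lfloor K/X\rfloor$, so Conditions 6 and 7 give $X\Theta_h=\mathrm O(V_h^\uparrow B)$. Now apply Condition 4 to (7). For deterministic transitions, $c=0$ gives $\delta=0$. □

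*Remark 3.1.* The proof in [6] tacitly uses $\vartheta_h\ge\beta_h\ge0$, and the theorem is false without a sign convention. To see this, take $H=2$, $\gamma=1$, $\alpha_t=1$, $Q_h^0=V_h^+$, and $\upsilon_h=-\beta_h$. Then $B=0$, while a suitable $\beta_h$ gives $\delta=0.1$. Offer a choice between a sure reward of $1/4$ and a fair lottery over two states worth $0$ and $1$. The agent abandons the lottery for good by its second loss, so the regret is linear. Our proof does cover bonuses of either sign if $\vartheta_h$ replaces $\beta_h$ in (6).

## 4 PROOF OF THEOREM 3.1

We work with three quantities: the *gap* of the chosen action, the *overestimate* of the visited state, and the *noise* of a transition as seen by a function $f$. They are

$$
\begin{aligned}
g_h^k&\triangleq V_h^\star(s_h^k)-Q_h^\star(x_h^k)\ge0,\\
\phi_h^k&\triangleq\bar V_h^k(s_h^k)-V_h^\star(s_h^k),\\
\mathcal N_h^kf&\triangleq\gamma\big(f(s_{h+1}^k)-[\mathcal P_hf](x_h^k)\big).
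\end{aligned}
$$

For a given pair $x$ and step $h$, we denote by $k_1<k_2<\cdots$ the episodes in which $x$ is visited at step $h$.

Lemma 4.1 bounds all of the noise by the bonuses. After it, neither probabilities nor policy values are needed. Lemma 4.2 bounds a single gap, and summing that bound proves the theorem.

### 4.1 Bounds on the Noise

We use the Azuma–Hoeffding inequality [1, 2] in the following standard form. Let $Z_1,\dots,Z_K$ be martingale differences with $|Z_k|\le\ell_k$, where each $\ell_k$ is known before $Z_k$ is drawn, and suppose that always $\sum_k\ell_k^2\le\sigma^2$ for a constant $\sigma$. Then

$$\Pr\Big(\Big|\sum\nolimits_kZ_k\Big|>u\Big)\le2e^{-u^2/(2\sigma^2)}\qquad(u\ge0),\tag{8}$$

and the probability is zero if $\sigma=0$. Indeed, by convexity the conditional mean of $e^{\lambda Z_k}$ is at most $\cosh(\lambda\ell_k)\le e^{\lambda^2\ell_k^2/2}$. Thus $\exp\sum_k(\lambda Z_k-\lambda^2\ell_k^2/2)$ has mean at most one, and Markov's inequality with $\lambda=\pm u/\sigma^2$ gives (8).

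**Lemma 4.1** (the bonuses cover the noise)**.** *With probability at least* $1-\delta$, *both of the following hold. For every step* $h$, *count* $1\le t<K$, *and pair visited at least* $t$ *times at step* $h$,

$$\Big|\sum_{i=1}^t\alpha_t^i\,\mathcal N_h^{k_i}V_{h+1}^\star\Big|\le\vartheta_h(t).\tag{9}$$

*Moreover,*

$$R\le\sum_{h=1}^H\gamma^{h-1}\sum_{k=1}^K\big(g_h^k+\vartheta_h(K)\big).\tag{10}$$

*Proof.* The loss $L_h^k\triangleq V_h^\star-V_h^{\pi^k}$ takes values in $[0,V_h^\triangle]$. By (1),

$$L_h^k(s_h^k)=g_h^k-\mathcal N_h^kL_{h+1}^k+\gamma L_{h+1}^k(s_{h+1}^k),$$

so $R=\sum_h\gamma^{h-1}\sum_k(g_h^k-\mathcal N_h^kL_{h+1}^k)$. Therefore (10) holds as soon as, for every $h$,

$$\Big|\sum_{k=1}^K\frac1K\,\mathcal N_h^kL_{h+1}^k\Big|\le\vartheta_h(K).\tag{11}$$

Both (9) and (11) have the form $|\sum_kw_k\mathcal N_h^kf_k|\le\vartheta_h(t)$ with $\sum_kw_k^2\le\zeta^2(t)$:

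- In (9), let $w_k=\alpha_t^i$ if episode $k$ is the $i$-th visit to the pair and $i\le t$, and let $w_k=0$ otherwise. These weights are defined whether or not $t$ visits occur, and Condition 2 applies.
- In (11), let $t=K$ and $w_k=1/K$. The weights $\alpha_K^i$ sum to one, so Cauchy–Schwarz gives $\sum_kw_k^2=1/K\le\sum_i(\alpha_K^i)^2\le\zeta^2(K)$.

In both cases $w_k$ and $f_k$ are determined by the history up to the choice of $x_h^k$. Given that history, $w_k\mathcal N_h^kf_k$ has mean zero, and by (2) its absolute value is at most $w_k\gamma cV_{h+1}^\triangle$. By (8) with $\sigma=\sigma_h(t)$ and $u=\vartheta_h(t)\ge\beta_h(t)$, each inequality fails with probability at most $\delta_h(t)$. There are at most $X$ inequalities for each $h$ and $t\le K$, so the total failure probability is at most $X\sum_t\sum_h\delta_h(t)\le\delta$. □

### 4.2 Bounds on the Gaps

The rest of the argument is deterministic. The next lemma is our counterpart of Lemma 4.3 of [3].

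**Lemma 4.2** (bound on one gap)**.** *Suppose that* (9) *holds. Then* $\phi_h^k\ge0$ *for all* $h$ *and* $k$. *If* $x_h^k$ *was visited* $t$ *times at step* $h$ *before episode* $k$, *then*

$$g_h^k+\phi_h^k\le\begin{cases}V_h^\triangle&\text{if }t=0,\\[2pt]2\vartheta_h(t)+\gamma\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}&\text{if }t\ge1.\end{cases}\tag{12}$$

*Proof.* Fix $h$ and any pair $x$. Let $d_t$ be the value of $Q_h(x)-\beta_h(t)-Q_h^\star(x)$ after $t$ updates. In the update (4), the bonuses cancel by (5) and the reward cancels by (1), leaving

$$d_t=(1-\alpha_t)d_{t-1}+\alpha_t\big(\gamma\phi_{h+1}^{k_t}+\mathcal N_h^{k_t}V_{h+1}^\star\big).$$

If $x$ has $t\ge1$ visits before episode $k$, then $t<K$ and $[\bar Q_h^k-Q_h^\star](x)=d_t+\vartheta_h(t)$. Hence (3) and (9) give

$$0\le[\bar Q_h^k-Q_h^\star](x)-\gamma\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}\le2\vartheta_h(t).\tag{13}$$

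We show $\phi_h^k\ge0$ by backward induction, starting from $\phi_{H+1}^k=0$. If the overestimates at step $h+1$ are non-negative, then $\bar Q_h^k\ge Q_h^\star$: at visited pairs by (13), and at unvisited pairs by Condition 5. Since also $V_h^+\ge V_h^\star$, we get $\bar V_h^k\ge V_h^\star$.

Finally, $g_h^k+\phi_h^k=\bar V_h^k(s_h^k)-Q_h^\star(x_h^k)$, which never exceeds $V_h^+-V_h^-$. Because the action is greedy, it is also at most $[\bar Q_h^k-Q_h^\star](x_h^k)$, and (13) gives the case $t\ge1$. □

### 4.3 Summation of the Gaps

*Proof of Theorem 3.1.* Assume the event of Lemma 4.1, and let $G_h\triangleq\sum_kg_h^k$ and $\Phi_h\triangleq\sum_k\phi_h^k$. Fix $h$ and sum (12) over the $K$ episodes. Each count $t$ occurs at most once per pair, and thus at most $X$ times.

- The terms with $t=0$ contribute at most $XV_h^\triangle$.
- Among the positive counts, the $j$-th smallest is at least $\lceil j/X\rceil$. By Condition 6, the bonuses contribute at most $2\sum_{j=1}^K\vartheta_h(\lceil j/X\rceil)\le2X\Theta_h$.
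- Each episode $k$ is the $i$-th visit to its pair for some $i$. The overestimate $\phi_{h+1}^k\ge0$ appears only at later visits to that pair, so by Condition 3 its total coefficient is at most $\gamma\sum_{t=i}^K\alpha_t^i\le\gamma\eta$.

Together these give

$$G_h\le XV_h^\triangle+2X\Theta_h+\gamma\eta\,\Phi_{h+1}-\Phi_h.$$

Condition 6 also gives $K\vartheta_h(K)\le X\Theta_h$. Since $G_h\ge0$ and $\eta\ge1$, inequality (10) yields

$$
\begin{aligned}
R&\le\sum_{h=1}^H(\gamma\eta)^{h-1}(G_h+X\Theta_h)\\
&\le X\sum_{h=1}^H(\gamma\eta)^{h-1}\big(V_h^\triangle+3\Theta_h\big)+\sum_{h=1}^H\Big((\gamma\eta)^h\Phi_{h+1}-(\gamma\eta)^{h-1}\Phi_h\Big).
\end{aligned}
$$

As $\Phi_{H+1}=0$, the last sum telescopes to $-\Phi_1\le0$. □

## 5 COMPARING THE PROOFS

The proof in [6] passes through eight intermediate statements and refers to [3, 7] for its central steps. A fairer baseline is the complete argument of Jin et al. [3, Section 4], carried over to general learning rates and bonuses. Table 1 lists what changes.

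| Task | Earlier proofs [3, 6] | This proof |
|---|---|---|
| Noise in the Q-values | Stopping times and a filtration indexed by visits | Weights on the episodes |
| Noise in the regret | A second estimate, with its own threshold, failure probability, and regret term | The case $t=K$ of the same estimate |
| Error of a Q-value | Separate expansions of $Q$ and $Q^\star$ that carry the initial value; in [6], two more lemmas on weights and bonuses | One recurrence, free of bonuses and initial values |
| Passing between steps | A recursion linking $\bar V$, $V^\star$, and $V^{\pi^k}$ | Overestimates telescope; $\bar V$ and $V^{\pi^k}$ never meet |
| Sum of the bonuses | Maximization over allocations of visits | Each count occurs at most $X$ times |

**Table 1: The steps of the earlier proofs and their replacements.**

Gap-based analyses of episodic Q-learning [13, 14] aim at instance-dependent bounds. They bound each gap by the whole error of the Q-value, which amounts to dropping $\phi_h^k$ from the left side of (12). Doing so here would require a separate recursion from each step and lose up to a factor of $H$. Keeping that term, as Wei et al. [11] do in their setting, avoids both costs.

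For particular bonuses, it was already known that the martingale term is of lower order. Both [3] and [6, Theorem 5.7] observe this after computing the terms separately. To our knowledge, the comparison of weights in Lemma 4.1 is new in this analysis. It makes that computation unnecessary and removes $E$ for every learning rate and bonus that the conditions allow.

## 6 CONCLUSIONS

We proved the regret bound of generalized optimistic Q-learning from one concentration argument and one deterministic inequality for the gaps. Of the three sources of regret identified in [6], initialization and bonuses suffice: a bonus that meets the confidence requirement for the Q-values also pays for the estimation error.

The proof treats the bonuses as fixed sequences, as does formula (6) for the failure probability. A natural next question is whether the same comparison of weights shortens the analysis of bonuses computed from empirical variances.
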